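# Sharp Error Bounds for Long-Tailed Learning with Fixed Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laurent, von Brecht and Bresson proved that, in a long-tailed model of words and concepts, the nearest neighbor rule fails on every feature map chosen in advance. We replace their bound by a two-sided one. It determines the optimal accuracy up to a factor that tends to one as the concepts grow, and an additive term of the order of chance. In their running example the guaranteed error rises from 98.4% to 99.2%, and it cannot be raised to 99.5%. We then extend the impossibility result to all monotone classification rules. Finally, we show that it does not extend to linear classifiers. With the same vocabulary and categories, and enough familiar sentences, a support vector machine on a fixed feature map classifies rare subcategories from one example with accuracy above 98.5%.

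## 1 Introduction

A learner that has seen one example of a rare subcategory can recognize a second only if it knows which differences between them are irrelevant. Laurent, von Brecht and Bresson [1] built a data model in which this can be proved. Their main theorem bounds the accuracy of the nearest neighbor rule uniformly over all feature maps that do not depend on the task.

Two questions remain after their work. The first concerns the true optimal accuracy, since their bound is two to three and a half times the best nearest neighbor accuracy in their main experiments. The second concerns other classification rules. For linear classifiers they give experimental evidence of failure and leave the analysis open.

We answer the first question with upper and lower bounds that match asymptotically whenever the accuracy is well above chance. The upper bound contains that of [1] for all parameters and can be smaller by an arbitrarily large factor. For the second question we prove two results. The impossibility persists for every rule that is monotone in the similarities, even if the rule is told the hidden concepts. It is false in general for regularized linear classifiers.

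Section 2 recalls the model and Section 3 states the main theorem. Section 4 treats several examples per rare subcategory, and Section 5 treats other classification rules. Section 6 outlines the proofs, which are given in full in the appendix.

**Related work.** The model, the kernel $K^\star$, the permuted moment and the graph attached to a pair of sentences all come from [1]. So does the distinction between meaningful and lucky successes. We know of no later improvement of its main theorem. The papers [2, 3] address the complementary question of how networks learn to identify synonyms, and [4] studies memorization on long-tailed data.

The permuted moment can be read as the success probability of a random code. Our threshold estimates are of the kind used in finite-blocklength coding theory [5]. The inequality behind our treatment of monotone rules is the easy half of the Maskin–Riley–Matthews–Border condition from auction theory [6, 7]. Our counterexample is in the spirit of [8], where a designed architecture makes a standard training method carry out another algorithm.

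## 2 The Data Model

The vocabulary $\mathcal V$ has $n_w$ words. An equipartition $\varphi$ assigns them to $n_c$ concepts of $s=n_w/n_c$ words each. Sentences are elements of $\mathcal X=\mathcal V^L$. We write $N=|\mathcal X|$ and let $\mu$ be the uniform distribution on $\mathcal X$. A sequence $c$ of $L$ concepts determines a *cell*, which consists of the $s^L$ sentences $x$ with $\varphi(x_\ell)=c_\ell$ for all $\ell$.

There are $R$ categories, each with $n_{\rm spl}=m+n^*$ training sentences, where $m,n^*\ge1$. The data are generated as follows.

1. Draw the *task* $(\varphi;c_1,\dots,c_R;c'_1,\dots,c'_R)$ uniformly.
2. For each category $r$, draw $m$ *familiar* sentences from the cell of $c_r$ and $n^*$ *unfamiliar* sentences from the cell of $c'_r$, independently and uniformly. We call these $2R$ groups *clusters*.
3. Draw a category $r$ uniformly, and a test sentence $x$ uniformly from the cell of $c'_r$.

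A feature map $\psi$ from $\mathcal X$ to a Hilbert space defines similarities $K(x,y)=\langle\psi(x),\psi(y)\rangle$. The nearest neighbor rule succeeds if some sentence of the test category is strictly more similar to $x$ than every sentence of the other categories. Let $\mathrm{acc}(\psi)$ be the probability of success; this is $1-\overline{\mathrm{err}}$ in [1]. The map $\psi$ is always chosen before the task is drawn, and we put

$$\mathrm{acc}^\star=\sup_\psi \mathrm{acc}(\psi).$$

The test sentence $x$ is uniform and independent of $\varphi$. Given $x$, each unfamiliar training sentence of its category has law

$$K^\star_x(y)=s^{-L}\,\mathbb P_\varphi\big[\varphi(x_\ell)=\varphi(y_\ell)\text{ for all }\ell\big].$$

## 3 Statement and Discussion of Main Results

We begin with the running example of [1]:

$$L=9,\qquad n_w=150,\qquad n_c=5,\qquad R=1000. \tag{1}$$

**Theorem 1.** *Assume (1) and $n^*=1$. If $n_{\rm spl}\ge6$, the nearest neighbor rule has error above $99.2\%$ on every feature map. If $n_{\rm spl}=6$, it has error below $99.5\%$ on some feature map.*

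**Interpretation:** The bound in [1, Theorem 1] is 98.4%, whatever the value of $n_{\rm spl}$. Its proof keeps one sentence from each cluster, so the correct neighbor has only $2R-1$ competitors. The actual number of sentences in competing clusters is

$$T=Rm+(R-1)n^*.$$

These sentences are dependent, and a feature map might exploit the dependence. Our main theorem shows that it gains little by doing so.

**Main Theorem:** Let $p$ be a nonnegative function on $\mathcal X$, let $\nu$ be a measure of total mass at most one, and let $t\ge0$ be real. Define the *weighted permuted moment*

$$\mathcal H_t(p\mid\nu)=\max\ \sum_{j=1}^N p(y_j)\big(1-\nu(\{y_1,\dots,y_j\})\big)^t,$$

where the maximum is over all enumerations $y_1,\dots,y_N$ of $\mathcal X$, and $0^0=1$. The permuted moment of [1] is $\mathcal H_t(p)=\mathcal H_t(p\mid\mu)$. We abbreviate $H_t=\mathbb E_x\mathcal H_t(K^\star_x)$.

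Call a set $G\subset\mathcal X$ *$\theta$-thin* if it occupies at most a fraction $\theta$ of every cell of every equipartition. For such a set, with $0\le\theta\le1$, put

$$g_k(\theta)=\sum_{j=0}^{k-1}(1-\theta)^j,$$

$$t_{\rm in}=R\,g_m(\theta)+(R-1)\,g_{n^*}(\theta),\qquad t_{\rm out}=R(1-\theta)^{m-1}+(R-1)(1-\theta)^{n^*-1},$$

$$\nu_{G,\theta}(A)=\frac{t_{\rm in}\,\mu(A\cap G)+t_{\rm out}\,\mu(A\setminus G)}{2R-1}.$$

Lemma 2 shows that this measure has mass at most one.

**Theorem 2 (Main Theorem).** *For each $x$, let $G_x$ be a $\theta_x$-thin set.*

*(i) For all values of the parameters,*

$$\mathrm{acc}^\star\le n^*\,\mathbb E_x\,\mathcal H_{2R-1}\big(K_x^\star\mid\nu_{G_x,\theta_x}\big)+\frac1R .$$

*(ii) If each $G_x$ has the form $\{y:K^\star_x(y)>\tau_x\}$, then*

$$\mathrm{acc}^\star\ge n^*\,\mathbb E_x\Big[(1-\theta_x)^{n^*-1}\,\mathcal H_T\big(K^\star_x\mathbf 1_{G_x}\big)\Big].$$

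*In particular, $\mathrm{acc}^\star\ge H_T$ when $n^*=1$.*

*(iii) If $\eta:=n_{\rm spl}L^2/s<1$ and $R\le n_c^L$, then*

$$(1-\eta)\,n^*H_T-\frac{n^*}{2R}\ \le\ \mathrm{acc}^\star\ \le\ \frac{n^*}{(1-\eta)^2}\Big(H_T+\frac1{2R}\Big)+\frac1R .$$

The choice $G_x=\emptyset$, $\theta_x=0$ in (i) gives $n^*H_{2R-1}+1/R$. The main theorem of [1], and its extension to $n^*>1$, are upper estimates of this quantity. Part (i) therefore implies both.

Part (iii) shows that the relevant moment has order $T$ rather than $2R-1$. Its hypothesis $R\le n_c^L$ only says that there are no more categories than cells.

The gain can be arbitrarily large. Fix $n_{\rm spl}$ and $n^*$, take $L=9$, $n_c=s$, $R=\lceil s^{5/2}\rceil$, and let $s\to\infty$. We show in Appendix C that

$$\mathrm{acc}^\star\sim\frac{n^*s}{R\,n_{\rm spl}},\qquad\text{whereas}\qquad n^*H_{2R-1}\sim\frac{n^*s}{2R}. \tag{2}$$

## 4 Multiple Unfamiliar Sentences per Category

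The bound of [1] is affine in $n^*$, because it ignores the additional competitors that appear as $n^*$ grows. Theorem 2 counts them. The following table gives accuracies for the parameters (1) with $m=5$. The first and last rows are quoted from [1, Table 1]. The middle row is proved in Appendix C.

| | $n^*=1$ | $n^*=2$ | $n^*=3$ | $n^*=4$ | $n^*=5$ |
|---|---|---|---|---|---|
| Upper bound of [1] | 1.6% | 3.1% | 4.6% | 6.1% | 7.6% |
| Upper bound from Theorem 2 | 0.8% | 1.4% | 1.9% | 2.5% | 3.1% |
| Measured in [1] with $K^\star$ | 0.7% | 1.1% | 1.5% | 1.8% | 2.2% |

In each column, more than four fifths of the gap between theory and experiment disappears.

## 5 Beyond the Nearest Neighbor Rule

In this section $n^*=1$, and $y_r$ denotes the unfamiliar training sentence of category $r$.

**Monotone Rules:** A *monotone rule* takes the numbers $v_r=K(x,y_r)$, $1\le r\le R$, and returns a category or abstains. We require only that if it returns $r$, it still returns $r$ after $v_r$ is increased. The rule may depend arbitrarily on $x$, on all the familiar sentences, and even on $\varphi$.

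Examples include $k$-nearest neighbors for every $k$, with ties broken in a fixed order. They also include every rule that maximizes $\sum_{z\in\text{category }r}f(K(x,z))$ for a nondecreasing $f$. This covers Parzen windows, softmax attention and inner products with the category means.

**Theorem 3.** *For every $n_{\rm spl}\ge2$, every monotone rule on every feature map has accuracy at most*

$$\frac1R\sum_{t=0}^{R-1}H_t. \tag{3}$$

*For the parameters (1), this is below $6\%$. In general, some monotone rule on some feature map has accuracy $H_{R-1}$. If $R<N$ and $q:=H_{R-1}/(1-R/N)\le1$, then (3) is at most $q\,(1+\ln(1/q))$.*

Thus (3) is tight up to a logarithmic factor when $R\le N/2$.

**Linear Classifiers:** Given $\gamma>0$, let $W$ minimize

$$\sum_{\text{training pairs }(z,r)}\mathrm{loss}\big(W\psi(z),r\big)+\frac\gamma2\|W\|^2, \tag{4}$$

where $\|\cdot\|$ is the Frobenius norm. The classifier predicts the index of the largest entry of $W\psi(x)\in\mathbb R^R$.

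We say that $\mathrm{loss}(v,r)$ is a *margin loss* if it has the following two properties.

- It is nonnegative, convex in $v$, nonincreasing in $v_r$ and nondecreasing in the other entries.
- There is $\beta>0$ such that, whenever $v_r<v_\rho+\beta$ for some $\rho\ne r$, raising $v_r$ by $\frac12$ and lowering all other entries by $\frac12$ reduces the loss by at least $\beta$.

The one-versus-rest hinge loss, the Crammer–Singer hinge loss and the cross-entropy loss all qualify, with $\beta=1/10$.

**Theorem 4.** *In each setting below, for every margin loss and every $\gamma>0$, there is a finite-dimensional feature map, independent of the task, on which the classifier (4) has the stated accuracy.*

*(a) For the parameters (1) and all sufficiently large $n_{\rm spl}$, the accuracy exceeds $98.5\%$.*

*(b) Let $L=9$, $n_{\rm spl}\ge7$ and $\delta>0$. For suitable $n_w,n_c,R$, the accuracy exceeds $1-\delta$, although (3) is below $\delta$.*

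Theorem 1 of [1] holds for all $n_{\rm spl}\ge2$. Part (a) therefore shows that both it and the main theorem of [1] become false for linear classifiers. Part (b) shows that the separation occurs with only seven sentences per category.

These feature maps are artificial, and the sample size in (a) and the vocabulary in (b) are enormous. Theorem 4 does not conflict with the experiments of [1]. We leave open whether a linear classifier on fixed features can succeed for the parameters (1) with $n_{\rm spl}=6$.

## 6 Proof Outline: Thin Sets and Cycle Rank

Sentences of one cluster are independent once their cell is known. A thin set is small in every cell, so a cluster rarely meets it twice. Inside such a set, the training sentences therefore compete almost as if they were independent. This holds for each $\varphi$ separately. It thus survives conditioning on the test sentence and its correct neighbor, which biases $\varphi$.

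To find useful thin sets, we join $x_\ell$ to $y_\ell$ for every position $\ell$. The kernel $K^\star_x(y)$ is large only if the resulting multigraph has cycles. Cycles are rare in every cell, so the upper level sets of $K^\star_x$ are thin.

For Theorem 3, we use that at most one of the $R$ categories can win. Together with monotonicity, this bounds the winning probability of a sentence in terms of its rank alone.

For Theorem 4, we add large components to the features of a few special sentences. When certain triples of them occur in training, they force the classifier to give nearly equal weights to synonyms. In this way the convex problem (4) learns the concepts.

# Appendix

Section A collects properties of the weighted permuted moment. Section B proves parts (i) and (ii) of Theorem 2. Section C proves part (iii), formula (2), Theorem 1 and the table of Section 4. Sections D and E prove Theorems 3 and 4.

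## A Properties of the Weighted Permuted Moment

As a maximum of linear forms with nonnegative coefficients, $\mathcal H_t(\cdot\mid\nu)$ is monotone, subadditive and convex.

**Lemma 1.**

*(i) For all $\lambda\ge0$,*

$$\mathcal H_t(p\mid\nu)\le\sum_y\big(p(y)-\lambda\nu(y)\big)_++\frac\lambda{t+1}.$$

*(ii) The maximum defining $\mathcal H_t(p)$ is attained by listing $p$ in decreasing order. Averaging $p$ over the blocks of a partition of $\mathcal X$ does not increase $\mathcal H_t(p)$.*

*(iii) If $0\le t\le t'<N-1$, then*

$$\mathcal H_t(p)\le\frac{t'+1}{t+1}\Big(1-\frac{t'+1}N\Big)^{-1}\mathcal H_{t'}(p).$$

*Proof.* (i) This is the weighted form of [1, Lemma 3]. We have $p\le(p-\lambda\nu)_++\lambda\nu$. For any enumeration, $\sum_j\nu(y_j)(1-\nu(\{y_1,\dots,y_j\}))^t$ is a lower Riemann sum, so it is at most $\int_0^1(1-u)^t\,du$.

(ii) The first claim is the rearrangement inequality. The second follows from convexity and invariance under permutations.

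(iii) Put $h_t(k)=N^{-1}\sum_{j\le k}(1-j/N)^t$. By (ii) and summation by parts, $\mathcal H_t(p)=\sum_kd_kh_t(k)$, where the $d_k\ge0$ do not depend on $t$. The ratio $h_{t'}(k)/h_t(k)$ is a weighted average of the first $k$ terms of the nonincreasing sequence $(1-j/N)^{t'-t}$. It is therefore smallest at $k=N$. Comparison with integrals gives $h_t(N)\le\frac1{t+1}$ and $h_{t'}(N)\ge\frac1{t'+1}-\frac1N$. ∎

## B Weighted Permuted Moment and Generalization Error

By symmetry we take the test category to be 1. The *competing clusters* are the $2R-1$ clusters other than the unfamiliar cluster of category 1. Given $\varphi$, they are independent of one another, of that cluster, and of $(c_1',x)$.

**Lemma 2.** *Let $G$ be $\theta$-thin. Then $\nu_{G,\theta}$ has mass at most one. For every $\varphi$ and every $A\subset\mathcal X$,*

$$(1-\mu(A))^T\le\mathbb P\big[\text{all competing clusters miss }A\mid\varphi\big]\le\big(1-\nu_{G,\theta}(A)\big)^{2R-1}.$$

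*Proof.* Consider a cluster of size $k$. Let $a$ and $b$ be the fractions of its cell occupied by $A\cap G$ and $A\setminus G$. The cell is uniformly chosen, so $\mathbb Ea=\mu(A\cap G)$ and $\mathbb Eb=\mu(A\setminus G)$. The cluster misses $A$ with probability $\mathbb E(1-a-b)^k$. Jensen's inequality gives the lower bound.

For the upper bound, use $(1-a-b)^k\le(1-a)^k-b(1-a)^{k-1}$ and $a\le\theta$ to get

$$1-(1-a-b)^k\ \ge\ a\,g_k(a)+b(1-a)^{k-1}\ \ge\ a\,g_k(\theta)+b(1-\theta)^{k-1}.$$

Take expectations and average over the competing clusters. Their mean probability of meeting $A$ is at least $\nu_{G,\theta}(A)$. The case $A=\mathcal X$ gives the mass bound, and the arithmetic–geometric mean inequality gives the upper bound. ∎

For a fixed kernel and test sentence, write

$$A_y=\{z:K(x,z)\ge K(x,y)\}.$$

*Proof of Theorem 2(i).* As in [1], we separate two kinds of success.

If a most similar sentence of category 1 is familiar, then the familiar cluster of category 1 has strictly the largest maximal similarity among the $R$ familiar clusters. These clusters are exchangeable given $(\varphi,x)$, so this has probability at most $1/R$.

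Otherwise, for one of the $n^*$ unfamiliar sentences $y$ of category 1, all competing clusters miss $A_y$. The upper bound of Lemma 2 does not depend on $\varphi$. Hence, for each of these $n^*$ sentences, the probability of this event is at most

$$\mathbb E_x\sum_yK_x^\star(y)\big(1-\nu_{G_x,\theta_x}(A_y)\big)^{2R-1}.$$

List $\mathcal X$ in decreasing order of $K(x,\cdot)$. Then $A_{y_j}\supset\{y_1,\dots,y_j\}$, so the inner sum is at most $\mathcal H_{2R-1}(K^\star_x\mid\nu_{G_x,\theta_x})$. ∎

Discarding competitors only enlarges the second event. Part (i) therefore remains valid if $m$ is replaced by a smaller positive integer in the definition of $\nu_{G,\theta}$.

*Proof of Theorem 2(ii).* We break ties as in [1] and enlarge the diagonal. Fix a bijection $i:\mathcal X\to\{1,\dots,N\}$ and put

$$K^\sharp(x,y)=K^\star_x(y)+\varepsilon\,(i(x)+i(y))+C\,\mathbf 1_{x=y}.$$

Take $\varepsilon>0$ small and $C$ large. This matrix is symmetric and positive definite, so it comes from a feature map. Each row has distinct entries. Their order refines that of $K_x^\star$, because $K^\star_x$ is maximal at $x$. In particular, $A_y\subset G_x$ whenever $y\in G_x$.

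Suppose that a given unfamiliar sentence of category 1 equals $y\in G_x$. The rest of its cluster misses $A_y$ with probability at least $(1-\theta_x)^{n^*-1}$. Independently, the competing clusters miss $A_y$ with probability at least $(1-\mu(A_y))^T$. Both statements hold conditionally on $\varphi,c'_1,x,y$. Moreover, by Lemma 1(ii),

$$\sum_{y\in G_x}K^\star_x(y)(1-\mu(A_y))^T=\mathcal H_T(K^\star_x\mathbf 1_{G_x}).$$

This bounds from below the probability that the given sentence is the unique nearest neighbor. The $n^*$ such events are disjoint, and each implies success. For the last assertion, take $\tau_x=0$ and $\theta_x=1$. ∎

## C Bounds for the Permuted Moment of $K^\star$

### C.1 Cycle Rank

Consider the multigraph on $\mathcal V$ with edges $\{x_\ell,y_\ell\}$, keeping loops and repeated edges. Its *cycle rank* $\kappa(x,y)$ is $L$ minus the number of edges in a spanning forest. Equivalently, if the edges are added in any order, $\kappa$ counts those whose endpoints are already connected. Put

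$$C_k(x)=\{y:\kappa(x,y)\ge k\},\qquad\Lambda(x,y)=NK^\star_x(y).$$

Then $\Lambda$ is $n_c^L$ times the probability that every edge of a spanning forest joins two words of the same concept.

**Lemma 3.** *The set $C_k(x)$ is $\theta$-thin for $\theta=\frac1{k!}\big(\frac{L(L+1)}{2s}\big)^k$. If $2L^2<n_w$, then $\Lambda\le n_c^{\kappa}/(1-2L^2/n_w)$.*

*Proof.* Let $y$ be uniform in any cell. Before edge $\ell$ is added, the component of $x_\ell$ has at most $\ell$ vertices. This edge therefore closes a cycle with conditional probability at most $\ell/s$. A union bound over sets of $k$ positions gives the first claim.

For the second, list a spanning forest tree by tree, growing each tree one edge at a time. Every edge then has an endpoint that has not appeared before. Condition on the concepts of the earlier words and of the other endpoint. If there are $j$ such words, and $j'$ of them lie in the concept of that other endpoint, the new word joins this concept with probability

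$$\frac{s-j'}{n_w-j}. \tag{5}$$

This is at most $s/(n_w-2L)$. Hence $\Lambda\le n_c^\kappa(1-2L/n_w)^{-L}$, and Bernoulli's inequality finishes the proof. ∎

Since $K^\star_x$ is a mixture of uniform distributions on cells, it gives a $\theta$-thin set mass at most $\theta$. Lemmas 1(i) and 3 therefore yield, for $k\ge0$ and $2L^2<n_w$,

$$H_t\le\frac1{(k+1)!}\Big(\frac{L(L+1)}{2s}\Big)^{k+1}+\frac{n_c^k}{(1-2L^2/n_w)(t+1)}. \tag{6}$$

### C.2 Sharpness

*Proof of Theorem 2(iii).* Put $p=K^\star_x$, $G=C_1(x)$, $\theta=L^2/s$ and $\nu=\nu_{G,\theta}$. We have $2L^2/n_w\le\eta$. By Lemma 3, $G$ is $\theta$-thin and $\Lambda\le(1-\eta)^{-1}$ outside $G$. Since $(1-\theta)^j\ge1-\eta$ for $j\le n_{\rm spl}$,

$$t_{\rm in}\ge(1-\eta)T,\qquad t_{\rm out}\ge(1-\eta)(2R-1).$$

Also $(T+1)/N\le n_{\rm spl}/s^L\le\eta$, because $R\le n_c^L$.

On $G$ we have $\nu=\omega\mu$ with $\omega=t_{\rm in}/(2R-1)\ge1$. The inequality $1-\omega u\le(1-u)^\omega$ and Lemma 1(iii) give

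$$\mathcal H_{2R-1}(p\mathbf 1_G\mid\nu)\le\mathcal H_{t_{\rm in}}(p)\le(1-\eta)^{-2}\mathcal H_T(p).$$

Outside $G$ we have $p\le(1-\eta)^{-2}\nu$. By Lemma 1(i), this part contributes at most $(1-\eta)^{-2}/(2R)$. Subadditivity and part (i) give the upper bound.

For the lower bound, apply part (ii) to $G'=\{y:\Lambda>(1-\eta)^{-1}\}$. This set lies in $G$, so it is $\theta$-thin. Subadditivity and Lemma 1(i) give

$$\mathcal H_T(p\mathbf 1_{G'})\ge\mathcal H_T(p)-\frac1{(1-\eta)(T+1)},$$

and $T+1\ge2R$. ∎

*Proof of (2).* Let $t$ be of order $s^{5/2}$. Inequality (6) with $k=1$ gives $H_t\le(1+o(1))s/t$. The sentences that share their first word with $x$ have $\mu$-mass $s^{-2}$ and $K^\star_x$-mass $s^{-1}$. Averaging over this set as in Lemma 1(ii) gives

$$H_t\ge s\Big(\frac{1-(1-s^{-2})^{t+1}}{t+1}-\frac1N\Big)=(1-o(1))\frac st.$$

Take $t=2R-1$ and $t=T$, and apply Theorem 2(iii). ∎

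### C.3 The Running Example

We now assume (1), so that $s=30$. Write $(d)_k=d(d-1)\cdots(d-k+1)$. Let $\mathbb P_0$ and $\mathbb E_0$ refer to independent uniform sentences $x,y$.

**Lemma 4.** *For $\kappa=0,1,2$ we have $\Lambda\le0.93,\ 4.5,\ 22.2$, respectively. For $\kappa\ge3$ we have $\Lambda>39$.*

*Proof.* List the forest as in Lemma 3, with larger trees first. Consider an edge preceded by $i$ others.

Suppose it starts a tree. Condition on the concepts of $2i$ words that include all earlier words and neither of its endpoints. By convexity, the probability that its endpoints share a concept is largest when these $2i$ words lie in a single concept. It is thus at most $a_i/5$, where

$$a_i=5\,\frac{4\cdot30\cdot29+(30-2i)(29-2i)}{(150-2i)(149-2i)}.$$

Rounded up, $a_0,\dots,a_8$ are

$$0.9732,\ 0.9736,\ 0.9755,\ 0.9791,\ 0.9845,\ 0.9918,\ 1.0013,\ 1.0131,\ 1.0274.$$

Suppose instead that the edge extends a tree. All earlier trees have at least two edges, so at most $(3i+1)/2$ words have appeared. At least two of them lie in the required concept. By (5), the probability is at most $56/(299-3i)$, which is below $a_i/5$ for $1\le i\le8$.

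Hence $\Lambda\le5^\kappa a_0\cdots a_{8-\kappa}$, which gives the three upper bounds. If $\kappa\ge3$, the forest has at most six edges. Using (5) with $j'\le j\le2i+1$ gives

$$\Lambda\ge5^9\prod_{i=0}^5\frac{29-2i}{149-2i}>39.\qquad∎$$

**Lemma 5.** *We have*

$$\mathbb P_0[\kappa\ge1]<0.071,\qquad\mathbb P_0[\kappa\ge2]<0.00211,\qquad\mathbb E_0(\Lambda-22.2)_+<0.00266.$$

*Proof.* Suppose $e$ non-loop edges are drawn independently and uniformly from $D$ possibilities. Since $i$ edges connect at most $\binom{i+1}2$ pairs of vertices, the cycle rank is at least $k$ with probability at most

$$\frac1{k!}\Big(\tbinom{e+1}3\big/D\Big)^k. \tag{7}$$

Under $\mathbb P_0$, an edge is a loop with probability $1/150$, and $D=11175$. Splitting according to the number of loops gives

$$\mathbb P_0[\kappa\ge1]\le\frac9{150}+\frac{120}D,\qquad\mathbb P_0[\kappa\ge2]\le\frac{36}{150^2}+\frac9{150}\cdot\frac{84}D+\frac12\Big(\frac{120}D\Big)^2.$$

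These imply the first two claims.

Let $\mathbb P_1$ be the law of $(x,y)$ when $y\sim K^\star_x$. Its density with respect to $\mathbb P_0$ is $\Lambda$. Given $\varphi$, the edges are independent. Each is a loop with probability $1/30$, and is otherwise uniform among $D=5\binom{30}2=2175$ edges. The probabilities of zero, one, two and at least three loops are at most $0.738$, $0.229$, $0.03155$ and $0.002675$.

Among seven non-loop edges, the expected number of cycles is at most

$$\frac{21}{2175}+\sum_{k=3}^7(7)_k\,\frac{5\cdot30^k}{2k\cdot2175^k}<0.0102.$$

Using (7) for eight and nine non-loop edges, we obtain

$$\mathbb P_1[\kappa\ge3]\le0.002675+0.03155\cdot0.0102+\frac{0.229}2\Big(\frac{84}{2175}\Big)^2+\frac{0.738}6\Big(\frac{120}{2175}\Big)^3<0.00319.$$

Counting loops alone gives $\mathbb P_0[\kappa\ge3]>2.41\cdot10^{-5}$. By Lemma 4,

$$\mathbb E_0(\Lambda-22.2)_+=\mathbb P_1[\kappa\ge3]-22.2\,\mathbb P_0[\kappa\ge3]<0.00266.\qquad∎$$

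**Lemma 6.** *The set $C_2(x)$ is $0.061$-thin if $x$ has nine distinct words, and $0.13$-thin if it has eight.*

*Proof.* Let $y$ be uniform in any cell. Choose $d$ positions carrying distinct words of $x$, and direct their edges from $x_\ell$ to $y_\ell$. Every vertex has out-degree at most one. So all cycles are directed and vertex-disjoint, and their number is the cycle rank.

There are $(d)_k/k$ possible cycles of length $k$. Each is present with probability at most $30^{-k}$, and disjoint cycles are independent. Put

$$b_d=\sum_{k=1}^d\frac{(d)_k}{k\,30^k},\qquad\text{so that}\quad b_9<0.348,\quad b_8<0.303.$$

The probabilities of at least one and at least two cycles are at most $b_d$ and $b_d^2/2$. This settles the case $d=9$.

For $d=8$, suppose the eight edges have cycle rank one. Their components then have at most eight vertices, so the ninth edge closes another cycle with probability at most $8/30$. Finally, $b_8^2/2+8b_8/30<0.13$. ∎

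*Proof of Theorem 1 and of the table.* Take $m=5$. If $x$ has nine or eight distinct words, let $G_x=C_2(x)$, with $\theta_x$ as in Lemma 6, and put

$$a(x)=\max\{22.2/t_{\rm in},\ 4.5/t_{\rm out}\}.$$

Otherwise let $G_x=\emptyset$, $\theta_x=0$ and $a(x)=22.2/1999$. These three cases have probabilities at most $0.783$, $0.1985$ and $0.0186$.

Apply Lemma 1(i) with $\lambda=(2R-1)a(x)$. By Lemma 4,

$$\big(K_x^\star-\lambda\nu_{G_x,\theta_x}\big)_+\le(\Lambda-22.2)_+/N$$

pointwise. Theorem 2(i) and Lemma 5 now give

$$\mathrm{acc}^\star\le n^*\big(0.00266+\mathbb E_xa(x)\big)+0.001 .$$

Substitution gives the following upper bounds, in units of $10^{-3}$.

| | $n^*=1$ | $n^*=2$ | $n^*=3$ | $n^*=4$ | $n^*=5$ |
|---|---|---|---|---|---|
| $a(x)$, nine distinct words | 4.10 | 3.49 | 3.07 | 2.81 | 2.90 |
| $a(x)$, eight distinct words | 4.58 | 3.88 | 3.43 | 3.66 | 3.94 |
| $\mathbb E_xa(x)$ | 4.33 | 3.71 | 3.30 | 3.14 | 3.26 |
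| $\mathrm{acc}^\star$ | 7.99 | 13.74 | 18.88 | 24.20 | 30.60 |

By the remark after the proof of Theorem 2(i), the last row holds for all $m\ge5$.

It remains to bound $\mathrm{acc}^\star$ from below when $n^*=1$ and $m=5$. Here $\mathrm{acc}^\star\ge H_{5999}$. Average $K^\star_x$ over each of the following two blocks, and list them first, in this order.

- The sentences agreeing with $x$ in at least three positions have $\mu$-mass $u_3<2.416\cdot10^{-5}$ and $K^\star_x$-mass above $0.002674$.
- Those agreeing in exactly two positions have $\mu$-mass $u_2>0.001526$. On this block the mean of $\Lambda$ is $25(145/149)^7>20.66$.

Use Lemma 1(ii), with Bernoulli's inequality on the first block and comparison with an integral on the second. This gives

$$H_{5999}\ge0.002674\Big(1-\frac{5999}2\Big(u_3+\frac1N\Big)\Big)+20.66\Big(\frac{(1-u_3)^{6000}-(1-u_2)^{6000}}{6000}-\frac1N\Big)>0.0054.\qquad∎$$

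## D Monotone Rules

*Proof of Theorem 3.* Condition on $\varphi$, on $x$ and on the familiar sentences. This fixes the rule. The test category $r$ is still uniform. Given $r$, the sentence $y_r$ is uniform in the cell of $x$, and the other unfamiliar sentences are independent with law $\mu$.

Let $\mathbb Q$ be the law under which all of $y_1,\dots,y_R$ are independent with law $\mu$. Put

$$\pi(y)=\frac1R\sum_{r=1}^R\mathbb Q[\text{the rule returns }r\mid y_r=y].$$

The conditional accuracy is the mean of $\pi$ over the cell of $x$. By monotonicity, $\pi\ge\pi(y)$ on $A_y$. The rule returns at most one category, so with $u=\mu(A_y)$,

$$u\,\pi(y)\le\sum_{z\in A_y}\mu(z)\pi(z)\le\frac1R\,\mathbb Q[y_r\in A_y\text{ for some }r]=\frac{1-(1-u)^R}R.$$

The second inequality is the auction condition of [6, 7]. It follows that

$$\pi(y)\le\frac1R\sum_{t=0}^{R-1}(1-\mu(A_y))^t.$$

The right side depends only on $x$ and $y$. Removing the conditioning gives $y$ the law $K^\star_x$, which proves (3).

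The rule that returns the index of the unique largest $v_r$, and abstains on ties, is monotone. With the kernel $K^\sharp$ it faces $R-1$ independent uniform competitors, so its accuracy is $H_{R-1}$, as in [1, Theorem 4]. Lemma 1(iii) gives $H_t\le\min\{1,qR/(t+1)\}$ for $t<R$. Hence (3) is at most

$$\int_0^1\min\{1,q/v\}\,dv=q\,(1+\ln(1/q)).$$

Finally, assume (1). By Lemma 1(ii), the sentence with the $j$-th largest value of $K^\star_x$ receives weight at most $\min\{1,N/(Rj)\}$ in (3). The integral of these weights over any set of $\mu$-mass $u$ is at most

$$\Psi(u)=\int_0^u\min\Big\{1,\frac1{Rv}\Big\}\,dv.$$

This function is increasing and concave, and equals $(1+\ln Ru)/R$ for $u\ge1/R$. Lemma 4 gives

$$\Lambda\le0.93+3.57\cdot\mathbf 1_{\kappa\ge1}+17.7\cdot\mathbf 1_{\kappa\ge2}+(\Lambda-22.2)_+.$$

By Lemma 5 and Jensen's inequality, (3) is at most

$$0.93\,\Psi(1)+3.57\,\Psi(0.071)+17.7\,\Psi(0.00211)+0.00266<0.06.\qquad∎$$

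## E Linear Classifiers

Throughout this section $L=9$ and $n^*=1$.

### E.1 The Feature Map

Take orthonormal vectors $e(\ell,a;\ell',b)=e(\ell',b;\ell,a)$, one for each way of placing words $a,b$ at two distinct positions $\ell,\ell'$. Define

$$\psi_0(z)=\sum_{\ell<\ell'}e(\ell,z_\ell;\ell',z_{\ell'}),\qquad\text{so that}\quad\|\psi_0(z)\|=6.$$

A *type* is a tuple $j=(\ell,\ell',w)$ with $\ell\neq\ell'$ and $w\in\mathcal V$. We write $e_j(a)=e(\ell,a;\ell',w)$. The set $J$ of types has $72n_w$ elements. Fix a map $\chi:\mathcal V^6\to J\cup\{0\}$, to be chosen in E.3.

For words $a\ne b$ and a suffix $u\in\mathcal V^6$ with $\chi(u)=j\neq0$, the *triple* $(a,b,u)$ of type $j$ consists of the sentences

$$z^1=(a,b,b,u),\qquad z^2=(b,a,b,u),\qquad z^3=(b,b,a,u).$$

A sentence belongs to at most one triple. We call it *ordinary* if it belongs to none.

Give each triple two new orthonormal coordinates $f,f'$. For a constant $M\ge1$, define

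$$\xi(z^1)=M^2f,\qquad\xi(z^2)=M^2f',\qquad\xi(z^3)=M\big(e_j(a)-e_j(b)\big)-M^2f-M^2f',$$

and put $\xi=0$ on ordinary sentences. Our feature map is

$$\psi=Q\,(\psi_0+\xi),$$

where $Q>0$ is a second constant.

### E.2 A Sufficient Condition for Success

Call a category *clean* if neither of its two sequences of concepts belongs to another category. Consider the following events.

- **(E1)** Whenever all three sentences of a triple $(a,b,u)$ occur in the training set, $\varphi(a)=\varphi(b)$.
- **(E2)** For every type $j$ and all $a\ne b$ with $\varphi(a)=\varphi(b)$, some clean category contains two triples $(a,b,u)$ and $(b,a,u)$ of type $j$.
- **(E3)** The test category is clean. Its unfamiliar training sentence and the test sentence are ordinary.

**Lemma 7.** *There are constants $Q$ and $M$, depending only on the model parameters, the loss and $\gamma$, such that the classifier (4) is correct whenever (E1)–(E3) hold.*

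*Proof.* Let $w_1,\dots,w_R$ be the rows of the minimizer $W$. Comparison with the zero matrix gives $\|W\|\le C_0$, where $C_0$ is independent of $Q$, $M$, $\chi$ and the data.

*Step 1: clean categories are fitted with a margin.* Let $d(z,c)$ count the positions at which $\varphi(z_\ell)\ne c_\ell$. Define $P(z)\in\mathbb R^R$ by

$$P_\rho(z)=\tfrac12\mathbf 1_{\rho\text{ clean}}-d(z,c_\rho)\,d(z,c'_\rho).$$

This is a sum of functions that each depend on the concepts at no more than two positions. Hence $P(z)=V\psi_0(z)$ for a matrix $V$ such that $Ve_j(a)=Ve_j(b)$ whenever $\varphi(a)=\varphi(b)$.

We extend $V$ to the new coordinates so that $V\xi(z)=0$ for every training sentence. Consider a triple $(a,b,u)$ of type $j$, and let $\Delta=V(e_j(a)-e_j(b))$.

- If $\Delta=0$, or if $z^3$ is absent from the training set, put $Vf=Vf'=0$.
- Otherwise (E1) shows that $z^1$ or $z^2$ is absent. If $z^1$ is absent, put $Vf=\Delta/M$ and $Vf'=0$. If only $z^2$ is absent, exchange the roles of $f$ and $f'$.

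Then $\|V\|\le C_1$, where $C_1$ depends only on the model parameters.

Replacing $W$ by $W+V/Q$ adds $P(z)$ to the output on each training sentence $z$. If $z$ has label $r$, then $P_r(z)\ge0$ and $P_\rho(z)\le0$ for $\rho\ne r$, so no loss term increases. If $r$ is clean, then in addition $P_r(z)=\frac12$ and $P_\rho(z)\le-\frac12$ for all $\rho\ne r$.

The regularizer increases by at most $\gamma\,(C_0C_1/Q+C_1^2/(2Q^2))$. Choose $Q$ so that this is less than $\beta$. By the optimality of $W$ and the definition of a margin loss, every training sentence $z$ of a clean category $r$ satisfies

$$\langle w_r-w_\rho,\psi(z)\rangle\ge\beta\qquad\text{for all }\rho\neq r. \tag{8}$$

*Step 2: synonyms receive nearly equal weights.* Fix a type $j$ and words $a\neq b$ with $\varphi(a)=\varphi(b)$. Let $r$ be the clean category supplied by (E2). Sum (8) over the triple $(a,b,u)$. The coordinates $f,f'$ cancel, and the three terms $\psi_0(z^i)$ have total norm at most 18. Therefore

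$$\langle w_r-w_\rho,\,e_j(a)-e_j(b)\rangle\ge-36C_0/M.$$

The triple $(b,a,u)$ gives the corresponding upper bound. By the triangle inequality, any two categories $\rho,\rho'$ satisfy

$$\big|\langle w_{\rho'}-w_\rho,\,e_j(a)-e_j(b)\rangle\big|\le72C_0/M. \tag{9}$$

*Step 3: the test sentence.* Now let $r$ be the test category. The sentences $x$ and $y_r$ are ordinary and lie in the same cell. Changing one word at a time writes $\psi_0(x)-\psi_0(y_r)$ as a sum of at most 72 vectors $e_j(a)-e_j(b)$ with $\varphi(a)=\varphi(b)$. By (8) and (9),

$$\langle w_r-w_\rho,\psi(x)\rangle\ge\beta-72^2C_0Q/M\qquad\text{for all }\rho\ne r.$$

This is positive once $M$ is large enough. ∎

### E.3 Conclusion of Proof

If (E1) fails, the $2R$ sequences of the task include three of the form $(\alpha,\alpha',\alpha',\sigma)$, $(\alpha',\alpha,\alpha',\sigma)$ and $(\alpha',\alpha',\alpha,\sigma)$, with $\alpha\ne\alpha'$. Hence

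$$\mathbb P[\text{(E1) fails}]\le n_c^7(n_c-1)\big(2R/n_c^9\big)^3. \tag{10}$$

*Proof of Theorem 4(a).* Choose the values of $\chi$ independently at random. Each type has probability $1/(100|J|)$, and the remaining probability goes to $0$. We exclude the following events.

1. Event (E1) fails. By (10), this has probability below $0.00034$.
2. For some concept $\alpha$, no familiar sequence begins with $(\alpha,\alpha,\alpha)$. This has probability at most $5e^{-8}<0.00168$. When such a category exists, let $r_\alpha$ be the first one.
3. The test category or one of the five categories $r_\alpha$ is not clean. Condition on the value of $r_\alpha$. Earlier familiar sequences differ from $c_{r_\alpha}$, while later familiar sequences and all unfamiliar sequences remain independent and uniform. So each possible coincidence has probability at most $5^{-9}$. The same bound holds for the test category. The total is at most $6\cdot2\cdot1998\cdot5^{-9}<0.01228$.
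4. The test sentence or its unfamiliar training sentence is not ordinary. Both are uniform, so this has probability at most $2\cdot\frac3{150}\cdot\frac1{100}=0.0004$.
5. For some $\alpha$, a type is missing among the $30^6$ suffixes of the familiar cell of $r_\alpha$. Since $|J|=10800$, this has probability at most $5|J|e^{-675}$.
6. Some familiar cluster omits a sentence of its cell. For large $n_{\rm spl}$, this has probability below $0.0001$.

These probabilities sum to less than $0.015$. Outside the six events, (E1) and (E3) hold. Moreover, the clean category $r_\alpha$ contains all the triples that (E2) requires for the concept $\alpha$. Hence, for some fixed $\chi$, the events (E1)–(E3) hold together with probability above $0.985$. Lemma 7 concludes the proof. ∎

*Proof of Theorem 4(b).* Fix an integer $s>\max\{1,90/\delta\}$. Let $n_c\to\infty$ with $n_w=sn_c$ and $R=\lceil n_c^{17/4}\rceil$. By (6) with $k=0$, the quantity (3) is at most

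$$\frac{45}s+\frac{1+\ln R}{(1-162/n_w)R},$$

which is eventually below $\delta$.

Choose $\chi$ so that each type is assigned to at least a fraction $1/(2|J|)$ of the suffixes. The bound (10) tends to zero. All categories are clean except with probability at most $2R^2/n_c^9$, which also tends to zero. A uniform sentence is ordinary except with probability at most $3/n_w$. Thus (E1) and (E3) hold with probability tending to one.

For (E2), condition on $\varphi$ and fix $j,a,b$. Consider the event that the first six familiar sentences of a given category are, in order, the triples $(a,b,u)$ and $(b,a,u)$ for some $u$ of type $j$.

- The six prefixes are correct with probability $n_c^{-3}s^{-18}$.
- Independently, the first suffix has type $j$ with probability at least $1/(144sn_c)$.
- The other five suffixes then equal the first with probability $s^{-30}$.

So the event has probability at least $n_c^{-4}s^{-49}/144$. Categories are independent given $\varphi$, and there are at most $72n_w^2s$ choices of $(j,a,b)$. The probability that some choice is realized by no category is therefore at most

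$$72\,n_w^2\,s\,\exp\big(-n_c^{1/4}s^{-49}/144\big),$$

which tends to zero. Hence (E1)–(E3) hold with probability tending to one, and Lemma 7 concludes the proof. ∎
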